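\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\A}{\bm{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\odet}{\overline{\det}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}

\title{The exact maximum determinant of a\\ symmetric positive definite interval matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum determinant of a symmetric positive definite interval matrix with
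rational data can be approximated to any accuracy in polynomial time. We determine
the cost of an exact answer. Comparing this maximum with a given rational number is
shown to be polynomial time Turing equivalent to PosSLP, the problem of deciding
whether an integer given by a straight-line program is positive. Hardness holds even
if all radii equal one and the smallest eigenvalue of the midpoint is at least twice
the order of the matrix. Along the way, the same hardness is proved for the maximum
determinant of a positive definite matrix completion. An unconditional example is
also given. Its size is polynomial in $s$, and its maximum determinant exceeds the
threshold by a positive relative amount of at most $2^{-2^s}$. Every rational member
whose determinant exceeds the threshold has bit size exponential in $s$.
\end{abstract}

\section{Introduction}

Maximizing the determinant over a box of symmetric matrices is a task that appears
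in several areas. In interval analysis it gives the upper end of the determinant
range \cite{HHM}. If each entry is either fixed or unrestricted, it is the maximum
determinant completion problem \cite{GJSW}, known in statistics as covariance
selection \cite{Dem}. If all radii are equal, it is the dual of $\ell_1$-penalized
Gaussian likelihood estimation \cite{BEA}.

Hor\'a\v{c}ek, Hlad\'ik and Mat\v{e}jka \cite{HHM} give three tractable cases of the
interval determinant problem. Two of them are solved exactly by an explicit vertex
matrix. The third is the maximum determinant of a symmetric positive definite
interval matrix, which they obtain by convex programming. That argument provides any
prescribed number of digits in polynomial time. It does not decide whether a given
rational number $r$ is an upper bound on the determinant, which is the question one
faces when verifying an enclosure.

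Here we show how far the third result can be improved. The exact question is
equivalent to PosSLP, a problem that captures polynomial time computation with exact
unit-cost arithmetic and is not known to belong to NP. We first prove the lower bound
(Theorem~\ref{th:hard}), for narrow symmetric matrices of the form $[A_c-E,A_c+E]$.
The construction also shows, with no complexity assumption, that a rational member
with determinant greater than $r$ may exist and yet be too long to write down
(Example~\ref{ex:gap}). Then we prove the matching upper bound
(Theorem~\ref{th:easy}). Consequently, the comparison can be done in polynomial time
if and only if PosSLP belongs to P.

\section{Notation and definitions}

We write $E$ for the all-ones matrix and $e_i$ for the unit vectors. Vectors carry the
Euclidean norm. For matrices we use the inner product $\ip{X}{Y}=\tr(X^TY)$, the
Frobenius norm $\|\cdot\|_F$ and the spectral norm $\|\cdot\|_2$. The symbols
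$\preceq$ and $\prec$ refer to the semidefinite order. All inputs are rational and
written in binary. Polynomial time refers to the Turing model.

\begin{definition}[Maximum determinant]
Let $A_c$ and $A_\Delta\ge0$ be symmetric and let
$\A=[\underline A,\overline A]=[A_c-A_\Delta,A_c+A_\Delta]$. The symmetric interval
matrix $\A^S$ consists of all symmetric $A$ with
$\underline A\le A\le\overline A$ entrywise. It is \emph{positive definite} if all its
members are. We put
\[
\odet(\A^S)=\max\{\det A : A\in\A^S\}.
\]
\end{definition}

A \emph{partial matrix} is a symmetric matrix in which some off-diagonal entries are
left unspecified. Its diagonal is always specified. A \emph{completion} is a symmetric
matrix that agrees with all the specified entries.

\begin{definition}[PosSLP]
A \emph{program} of length $s\ge1$ defines integers $\nu_0=1,\nu_1,\dots,\nu_s$ by
instructions $\nu_k=\nu_i\circ\nu_j$, where $i,j<k$ and $\circ\in\{+,-,\times\}$. Its
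\emph{value} is $\nu=\nu_s$. The problem PosSLP asks whether the value of a given
program is positive.
\end{definition}

\section{What is known so far}

Without the symmetry constraint, both ends of the determinant range are attained at
vertex matrices, and computing them is NP-hard already for $[A_c-E,A_c+E]$
\cite{Rohn}. Relative and absolute approximation of the range are hard as well
\cite{HHM}. Tractable classes are surveyed in \cite{Hla}. The tridiagonal case, left
open in \cite{HHM}, was recently shown to be NP-hard \cite{CS}.

For the symmetric positive definite case we have the result of
\cite[Section~6.2]{HHM}; see also \cite{VBW}. We need it in the following form, and
we recall the standard argument.

\begin{proposition}[Approximation]\label{pr:approx}
Let $\A^S$ be given together with a rational positive definite member $A_0$. Among the
positive definite members, the determinant has a unique maximizer $A^*$. It is
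characterized by
\begin{equation}\label{eq:opt}
\ip{(A^*)^{-1}}{A-A^*}\le0\quad\text{for all }A\in\A^S.
\end{equation}
An integer $\Lambda$ with $\Lambda^{-1}I\preceq A^*\preceq\Lambda I$ is computable in
polynomial time. A rational symmetric matrix within distance $2^{-k}$ of $A^*$ is
computable in time polynomial in $k$ and the input size.
\end{proposition}

\begin{proof}
The first two claims follow from compactness and the strict concavity of $\log\det$.
Let $n$ be the order and let $\Lambda_0$ be the sum of the magnitudes of the entries
of $\A$. Every member has spectral norm at most $\Lambda_0$, so
$\lambda_{\min}(A^*)\ge\det A_0/\Lambda_0^{n-1}$. This gives $\Lambda$, which we take
at least $\Lambda_0$.

Use the nondegenerate entries on and above the diagonal as coordinates. The set
\[
\{(A,t): A\in\A^S,\ A\succeq0,\ t\ge0,\ t^n\le\det A\}
\]
is a convex body with a polynomial time membership test. A ball inside it is found by
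moving $A_0$ slightly towards $A_c$. Hence the ellipsoid method maximizes $t$ over it
to any accuracy in polynomial time \cite[Section~4.3]{GLS}. Nearly optimal members are
close to $A^*$, since \eqref{eq:opt} and Taylor's formula give
$\log\det A^*-\log\det A\ge\|A-A^*\|_F^2/(2\Lambda^2)$.
\end{proof}

PosSLP was introduced by Allender, B\"urgisser, Kjeldgaard-Pedersen and Miltersen
\cite{ABKM}. They showed that it lies in the counting hierarchy and that the sum of
square roots problem reduces to it. Conditional evidence of its hardness is given in
\cite{BJ}. We use the following fact from \cite{ABKM}.

\begin{proposition}\label{pr:unit}
A decision algorithm with rational input that performs polynomially many exact
operations $+,-,\times,/$ and comparisons can be simulated in polynomial time with an
oracle for PosSLP.
\end{proposition}

The closest earlier lower bound is due to Tarasov and Vyalyi \cite{TV}, who reduced
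PosSLP to exact semidefinite feasibility. Etessami and Yannakakis \cite{EY} encoded
programs in fixed points of quadratic maps, and our construction starts from this
idea. These results do not cover our problem. A general semidefinite program can tie
matrix entries together by linear equations, and it can compute on the boundary of the
semidefinite cone. In a positive definite $\A^S$ the entries on and above the diagonal
are independent, and the boundary of the cone is never reached. For matrix completion,
exact algorithms are known for special patterns \cite{GJSW,Lau}. We are not aware of
an earlier hardness result for the value of the maximum determinant in either setting.

\section{Exact comparison -- lower bound}

It is not enough to make the maximizer carry out a computation. The optimal
\emph{value} must be compared with a short rational number, so the contributions of
all intermediate results to the determinant have to cancel exactly.

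We arrange this in four steps. First, the computation is placed on a sphere of known
radius. Second, we build an auxiliary maximization problem whose value depends only on
this radius, apart from one small term that has the sign of the output. Third, this
problem is written as a matrix completion. Finally, the completion is turned into an
interval matrix with unit radii.

\subsection{Programs on a sphere}

\begin{lemma}\label{le:sphere}
Given a program of length $s$ and value $\nu$, one can compute in polynomial time a
unit vector $c\in\Q^\ell$ and matrices $Q_1,\dots,Q_\ell\in\Q^{\ell\times\ell}$ with
the following property. For all $\sigma\in(0,1]$ and $\tau>0$ there are
$\xi\in\R^\ell$ and $\lambda\in(0,\tau^{2^s}]$ such that
\begin{equation}\label{eq:xi}
\xi_a=\tau c_a+\sigma\,\xi^TQ_a\xi\quad(a=1,\dots,\ell),\qquad
\|\xi\|=\tau,\qquad \xi_1=\lambda\nu .
\end{equation}
\end{lemma}

\begin{proof}
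Consider the vector of unknowns $u=(u_0,R_0,z_0,\dots,R_{s-1},z_{s-1})$. Here $u_0$ is
a scalar, and the square matrix $R_k$ and the vector $z_k$ are indexed by $0,\dots,k$.
We define vectors $t_0,\dots,t_s$ depending linearly on $u$. Let $t_0=(u_0)$. For
$k\ge1$ write $R=R_{k-1}$ and put
\[
t_k=\tfrac13\,(R_{00},\dots,R_{0,k-1},\rho)^T,\qquad
\rho=\begin{cases}
R_{ij}&\text{if }\nu_k=\nu_i\nu_j,\\
R_{0i}\pm R_{0j}&\text{if }\nu_k=\nu_i\pm\nu_j.
\end{cases}
\]
Since $|\rho|\le2\|R\|_F$, we have $\|t_k\|\le\|R_{k-1}\|_F$. The last entry $o(u)$ of
$t_s$ satisfies $o(u)^2\le\frac49\|u\|^2$. Define the quadratic form
\[
h(u)=u_0^2+\sum_{k=0}^{s-1}\bigl(\|R_k\|_F^2+\|z_k\|^2-t_k^Tz_k\bigr).
\]
From $t_k^Tz_k\le\frac12\|t_k\|^2+\frac12\|z_k\|^2$ we get $h(u)\ge\frac12\|u\|^2$.
Therefore $h-o^2$ is positive definite.

The $LDL^T$ decomposition writes $h-o^2$ as a combination of squares of rational
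linear forms with positive rational weights. Each weight $a/b=ab/b^2$ is a sum of
$O(\log(2ab))$ rational squares, because every power of two in the binary expansion of
$ab$ is a sum of at most two squares. So we can compute in polynomial time a rational
matrix $L$ whose first row is $o$ and which satisfies $h(u)=\|Lu\|^2$. Let $\ell$ be
its number of rows. It has the rational left inverse $L^+=(L^TL)^{-1}L^T$.

Now fix the particular point $u$ given recursively by
\[
u_0=\sigma\tau,\qquad
R_k=\frac{t_kt_k^T}{1+\|t_k\|^2},\qquad
z_k=\frac{\|t_k\|^2\,t_k}{1+\|t_k\|^2}.
\]
By induction, $t_k=\lambda_k(\nu_0,\dots,\nu_k)^T$ with $\lambda_0=\sigma\tau$ and
$0<\lambda_{k+1}\le\lambda_k^2$. Substitution shows that
\[
R_k=t_k(t_k-z_k)^T,\qquad z_k=R_kt_k,\qquad
\|R_k\|_F^2+\|z_k\|^2=\frac{\|t_k\|^4}{1+\|t_k\|^2}=t_k^Tz_k .
\]
The first two identities say that $u=\sigma\tau e_0+g(u)$, where $g$ is an explicit
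homogeneous quadratic map independent of $\sigma$ and $\tau$. The third one gives
$h(u)=(\sigma\tau)^2$.

Put $\xi=Lu/\sigma$ and $c=Le_0$. Then $\|c\|^2=h(e_0)=1$, $\|\xi\|=\tau$ and
$\xi=\tau c+\sigma Lg(L^+\xi)$. The components of $Lg(L^+\cdot)$ are the required
forms $Q_a$. Finally, $\xi_1=(\lambda_s/\sigma)\nu$ and
$0<\lambda_s/\sigma\le\tau^{2^s}$.
\end{proof}

\subsection{An auxiliary problem}

Let $m\ge16$ be a power of two and index the coordinates of $\R^m$ by $0,\dots,m-1$.
For a self-adjoint operator $\G$ on $\R^{m\times m}$, its \emph{partial trace}
$\ptr\G$ is the symmetric $m\times m$ matrix defined by
\[
w^T(\ptr\G)\,w=\sum_{i=0}^{m-1}\ip{e_iw^T}{\G(e_iw^T)} .
\]
The sum is the trace of the quadratic form $v\mapsto\ip{vw^T}{\G(vw^T)}$, so the $e_i$
can be replaced by any orthonormal basis. Clearly $\|\ptr\G\|_2\le m\|\G\|$, where
$\|\G\|$ is the operator norm.

\begin{definition}[Auxiliary problem]
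A rational triple $(\G,\mu,\beta)$ is \emph{admissible} if $\G$ is self-adjoint with
eigenvalues in $(0,2]$, $\ptr\G=mI$ and $\beta>2\mu^2$. For such a triple put
\[
M(X)=\begin{pmatrix}I&X\\X^T&I\end{pmatrix},\qquad
b=\mu\begin{pmatrix}e_0\\e_0\end{pmatrix},
\]
\[
q(X)=1-m\ip{X}{\G^{-1}X},\qquad
\varphi(X)=\beta-b^TM(X)^{-1}b .
\]
The \emph{value} of the triple is
\[
\Phi=\sup\{q(X)\varphi(X)^m: X\in\mathcal D\},\qquad
\mathcal D=\{X\in\R^{m\times m}: q(X)>0,\ \varphi(X)>0\}.
\]
\end{definition}

If $q(X)>0$, then $\|X\|_F^2<2/m<1/4$, and hence $M(X)\succeq\frac12I$. The set
$\mathcal D$ contains $0$. On the convex set $\|X\|_2<1$ the function $\varphi$ is
concave, since it equals $\min_w(\beta-2b^Tw+w^TM(X)w)$.

\begin{lemma}\label{le:aux}
Given a program of length $s$ and value $\nu$, one can compute in polynomial time an
admissible triple and a rational $r_0>0$ such that $\sgn(\Phi-r_0)=\sgn\nu$. If
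$\nu=1$, then moreover $(\Phi/r_0)^m\le1+2^{-2^s}$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:sphere}. Let $m$ be the least power of two with
$m\ge\max(16,\ell+2)$, and write $*$ for the index $m-1$. Put
\[
\theta=\frac1{2m},\qquad \varepsilon=\frac{\theta}{8},\qquad
\tau=\frac1{640m^3},\qquad \kappa=\frac1{1-\tau^2}.
\]
Choose a rational $\sigma\in(0,1]$ of polynomial size with $\sigma\|Q_a\|_F\le\tau$ for
all $a$, and let $\xi$ satisfy \eqref{eq:xi}. We pad $\xi$ and the $Q_a$ with zeros at
the indices $0$ and $\ell+1,\dots,m-1$. Let $y=e_0+\xi$ and $\Omega=yy^T$. The vector
$\xi$ is used only in the analysis and is never computed.

\emph{The operator.} For $a=1,\dots,\ell$ let
\[
C_a=\tau c_ae_0e_0^T+\sigma Q_a,\qquad S_a=e_ae_0^T+e_0e_a^T .
\]
Then $\|C_a\|_F\le2\tau$, $\ip{S_a}{\Omega}=2\xi_a$ and, by \eqref{eq:xi},
$\ip{C_a}{\Omega}=\xi_a$. Define self-adjoint operators
\begin{align*}
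\mathcal B(X)&=X+(1-\theta)\bigl(X_{*0}\,e_*e_0^T-X_{00}\,e_0e_0^T\bigr),\\
\mathcal S(X)&=\sum_{a=1}^{\ell}\bigl(4\ip{C_a}{X}C_a-2\ip{S_a}{X}C_a-2\ip{C_a}{X}S_a\bigr),\\
\mathcal T(X)&=X_{11}\,e_0e_1^T+X_{01}\,e_1e_1^T,\\
\G_0(X)&=\mathcal B(X)+\mathcal S(X)-e_*e_*^TX\ptr\mathcal S,
\qquad \G=\G_0+\varepsilon\mathcal T .
\end{align*}
We have $\ptr\mathcal B=mI$ and $\ptr\mathcal T=0$. The operator
$X\mapsto e_*e_*^TX\ptr\mathcal S$ has partial trace $\ptr\mathcal S$. Hence
$\ptr\G=mI$.

The eigenvalues of $\mathcal B$ are $\theta$, $1$ and $2-\theta$. Further,
$\|\mathcal S\|\le20m\tau$ and $\|\mathcal T\|=1$, so
\[
\|\G-\mathcal B\|\le20m(m+1)\tau+\varepsilon\le\theta/4 .
\]
Thus the eigenvalues of $\G$ lie in $(0,2]$.

\emph{The constants.} In $\mathcal S(\Omega)$ the multiples of $C_a$ cancel, and
$-2\sum_a\xi_aS_a$ remains. Since $y_*=0$, we obtain the key identity
\begin{equation}\label{eq:key}
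\G_0(\Omega)=\theta e_0e_0^T-\xi e_0^T-e_0\xi^T+\xi\xi^T .
\end{equation}
Let $X^\circ=\kappa\G_0(\Omega)$, which is a symmetric matrix. By \eqref{eq:key} and
$\|\xi\|=\tau$,
\[
X^\circ y=\kappa(\theta-\tau^2)e_0-\xi,\qquad
\ip{X^\circ}{\Omega}=\kappa(\theta-2\tau^2+\tau^4).
\]
Define the rational numbers
\[
\mu=1+\kappa(\theta-\tau^2),\qquad
\psi=\frac1\kappa-m\kappa(\theta-2\tau^2+\tau^4),\qquad
\beta=2\mu+\psi,\qquad r_0=\kappa\psi^{m+1}.
\]
They are chosen so that
\begin{equation}\label{eq:const}
(I+X^\circ)y=\mu e_0,\qquad 1-m\kappa\ip{X^\circ}{\Omega}=\kappa\psi .
\end{equation}
From $\theta-2\tau^2+\tau^4\le\theta/\kappa^2$ we get $\psi\ge1/(2\kappa)\ge1/4$. Also
$1\le\mu\le1+\theta$, and therefore
$\beta-2\mu^2=\psi-2\mu(\mu-1)\ge\frac14-4\theta>0$. So $(\G,\mu,\beta)$ is admissible.

\emph{Two expansions.} Put
\[
\widetilde X=\kappa\G(\Omega),\qquad
\delta=\ip{\widetilde X-X^\circ}{\Omega}=2\kappa\varepsilon\xi_1^3,\qquad
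p(X)=2\ip{X-X^\circ}{\Omega}.
\]
Note that $\sgn\delta=\sgn\nu$. We expand $q$ around $\widetilde X$, using
$\G^{-1}\widetilde X=\kappa\Omega$ and the second identity in \eqref{eq:const}. This
gives
\begin{equation}\label{eq:q}
q(X)=\kappa\bigl(\psi+m\delta-m\,p(X)\bigr)
-m\ip{X-\widetilde X}{\G^{-1}(X-\widetilde X)} .
\end{equation}
Let $w=\binom yy$. By \eqref{eq:const} we have $M(X^\circ)w=b$. Hence
$b^Tw=2\mu$ and $w^TM(X)w=2\mu+p(X)$. For $\|X\|_2<1$ it follows that
\begin{equation}\label{eq:phi}
\varphi(X)=\psi+p(X)-d^TM(X)^{-1}d,\qquad
d=M(X)w-b=\begin{pmatrix}(X-X^\circ)y\\(X-X^\circ)^Ty\end{pmatrix}.
\end{equation}

\emph{Upper estimate.} Let $X\in\mathcal D$. We drop the last terms of \eqref{eq:q}
and \eqref{eq:phi} and apply the inequality of arithmetic and geometric means:
\begin{equation}\label{eq:up}
q(X)\varphi(X)^m\le\kappa\bigl(\psi+m\delta-m\,p(X)\bigr)\bigl(\psi+p(X)\bigr)^m
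\le r_0\Bigl(1+\frac{m\delta}{(m+1)\psi}\Bigr)^{m+1}.
\end{equation}
All the factors here are positive. So $\Phi<r_0$ if $\nu<0$, and $\Phi\le r_0$ if
$\nu=0$.

\emph{Lower estimate.} Let $\nu\ge0$ and put $x=m\delta/\psi$. Then
$0\le x\le\xi_1^3<1/3$. We evaluate at $\widetilde X$, where $p(\widetilde X)=2\delta$.
By \eqref{eq:q} we have $q(\widetilde X)=\kappa\psi(1-x)>0$, and so
$M(\widetilde X)\succeq\frac12I$. Since
$\widetilde X-X^\circ=\kappa\varepsilon(\xi_1^2e_0+\xi_1e_1)e_1^T$, the vector $d$ in
\eqref{eq:phi} satisfies
\[
d=\kappa\varepsilon\xi_1^2\begin{pmatrix}\xi_1e_0+e_1\\2e_1\end{pmatrix},\qquad
d^TM(\widetilde X)^{-1}d\le12\kappa^2\varepsilon^2\xi_1^4
=6\kappa\varepsilon\xi_1\delta\le\frac\delta2 .
\]
Thus $\varphi(\widetilde X)\ge\psi+\frac32\delta$ and $\widetilde X\in\mathcal D$. By
Bernoulli's inequality,
\[
\Phi\ge r_0(1-x)\Bigl(1+\frac{3x}{2m}\Bigr)^m
\ge r_0\Bigl(1+\frac x2(1-3x)\Bigr).
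\]
So $\Phi\ge r_0$ if $\nu=0$, and $\Phi>r_0$ if $\nu>0$.

Finally, let $\nu=1$. Then $0<\xi_1\le2^{-2^s}$ and $mx\le m\tau^2\xi_1\le\xi_1/2$. Now
\eqref{eq:up} gives $(\Phi/r_0)^m\le e^{mx}\le1+\xi_1\le1+2^{-2^s}$.
\end{proof}

\subsection{Matrix completion}

The matrix $X$ occurs in all $m+1$ factors of $q\varphi^m$, whereas the unspecified
entries of a partial matrix are independent. We therefore use many rotated copies of
$X$ and let concavity make them equal. The rotations are the real Pauli matrices,
whose averaging property is a standard tool of quantum information theory.

\begin{lemma}\label{le:compl}
Given an admissible triple with value $\Phi$, one can compute in polynomial time a
rational partial matrix of order $m+m^3+m^2$, together with one rational positive
definite completion, such that the maximum determinant of its positive definite
completions is $(\Phi\det\G)^m$.
\end{lemma}

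\begin{proof}
Let $P_1,\dots,P_{m^2}$ be all Kronecker products of $\log_2m$ factors taken from
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
They are orthogonal matrices, and $\ip{P_\gamma}{P_{\gamma'}}=0$ for
$\gamma\ne\gamma'$. Split $w\in\R^{m^3}$ into blocks $w_1,\dots,w_{m^2}\in\R^m$ and
define
\[
J_iw=\sum_\gamma P_\gamma^Te_iw_\gamma^T\in\R^{m\times m}\quad(0\le i<m),\qquad
H=\frac1m\sum_iJ_i^*\G J_i ,
\]
where $J_i^*$ is the adjoint of $J_i$. We have
\[
\sum_i\|J_iw\|_F^2=\sum_{\gamma,\gamma'}\ip{P_\gamma}{P_{\gamma'}}\,w_\gamma^Tw_{\gamma'}
=m\|w\|^2 .
\]
So $m^{-1/2}(J_0,\dots,J_{m-1})$ is an isometry between spaces of the same dimension.
Consequently $J_iJ_i^*$ is $m$ times the identity, $J_iJ_j^*=0$ for $i\ne j$, and $H$
is orthogonally similar to a direct sum of $m$ copies of $\G$. In particular $H\succ0$
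and $\det H=(\det\G)^m$. For fixed $\gamma$ the vectors $P_\gamma^Te_i$ form an
orthonormal basis. Hence every diagonal block of $H$ equals $\frac1m\ptr\G=I$.

For $X\in\R^{m\times m}$ let $Z[X]=(P_1X,\dots,P_{m^2}X)$. The $i$-th row of this
matrix is $(J_i^*X)^T$. It follows that
\begin{equation}\label{eq:Z}
Z[X]H^{-1}=Z[\G^{-1}X],\qquad Z[X]\,Z[X']^T=m\ip{X}{X'}\,I .
\end{equation}

The partial matrix has the block form
\[
A=\begin{pmatrix}I&Z&U\\Z^T&H&V\\U^T&V^T&W\end{pmatrix}
\]
with diagonal blocks of orders $m$, $m^3$ and $m^2$. The blocks $I$ and $H$ are
specified. For each $\gamma$ we further specify that the $\gamma$-th column of $U$ is
$\mu P_\gamma e_0$, that the $\gamma$-th block of the $\gamma$-th column of $V$ is
$\mu e_0$, and that $W_{\gamma\gamma}=\beta$. All other entries are unspecified. Denote
by $B$ the leading principal submatrix of order $m+m^3$.

\emph{Upper bound.} Let $A$ be a positive definite completion. Write
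$Z=(P_1X_1,\dots,P_{m^2}X_{m^2})$, let $X$ be the average of the $X_\gamma$, and put
$Z'=Z-Z[X]$. By \eqref{eq:Z},
\[
\tr\bigl(Z[X]H^{-1}Z'^T\bigr)=\sum_\gamma\ip{\G^{-1}X}{X_\gamma-X}=0 .
\]
Hence the positive definite Schur complement $S=I-ZH^{-1}Z^T$ satisfies
\[
\tr S\le\tr\bigl(I-Z[X]H^{-1}Z[X]^T\bigr)=m\,q(X).
\]
Therefore $q(X)>0$ and $\det B=\det H\det S\le\det H\cdot q(X)^m$.

Next, take the principal submatrix of $A$ on the first $m$ indices, the $\gamma$-th
block of $H$ and the $\gamma$-th index of $W$. Congruence by
$\operatorname{diag}(P_\gamma,I,1)$ turns it into
\[
\begin{pmatrix}M(X_\gamma)&b\\b^T&\beta\end{pmatrix}.
\]
So $\|X_\gamma\|_2<1$ and $\varphi(X_\gamma)>0$. A Schur complement of a positive
definite matrix can only decrease when more indices are eliminated. Thus the
$\gamma$-th diagonal entry of the Schur complement $A/B$ is at most
$\varphi(X_\gamma)$. Hadamard's inequality and the concavity of $\varphi$ give
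\[
\det(A/B)\le\prod_\gamma\varphi(X_\gamma)\le\varphi(X)^{m^2}.
\]
Hence $X\in\mathcal D$ and
$\det A\le\bigl(\det\G\cdot q(X)\varphi(X)^m\bigr)^m$.

\emph{Attainment.} Let $X\in\mathcal D$ and take $Z=Z[X]$. Then $S=q(X)I$ by
\eqref{eq:Z}, so $B\succ0$ and $\det B=\det H\cdot q(X)^m$. Write
$M(X)^{-1}b=\binom v{v'}$. Let $F$ be the $(m+m^3)\times m^2$ matrix whose $\gamma$-th
column has $P_\gamma v$ in the first $m$ positions, $v'$ in the positions of the
$\gamma$-th block of $H$, and zeros elsewhere. Since
$v+Xv'=X^Tv+v'=\mu e_0$, the matrix
\[
\begin{pmatrix}B&BF\\F^TB&F^TBF+\varphi(X)I\end{pmatrix}
\]
has all the specified entries. It is positive definite, and its determinant is
$\bigl(\det\G\cdot q(X)\varphi(X)^m\bigr)^m$. The choice $X=0$ gives a rational
completion.
\end{proof}

Lemmas~\ref{le:aux} and~\ref{le:compl}, with $r_1=(r_0\det\G)^m$, give the following.

\begin{theorem}[Completion]\label{th:compl}
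Given a program of length $s$ and value $\nu$, one can compute in polynomial time a
rational partial matrix, a rational positive definite completion of it, and a rational
$r_1>0$ such that the positive definite completion $A^*$ of maximum determinant
satisfies
\[
\sgn(\det A^*-r_1)=\sgn\nu .
\]
If $\nu=1$, then $\det A^*\le(1+2^{-2^s})\,r_1$.
\end{theorem}

\subsection{Matrices with $A_\Delta=E$}

It remains to replace both the specified and the unspecified entries by intervals of
one common width. A specified entry can be held at an endpoint of its interval,
provided that we know the sign of the corresponding entry of the inverse. Doubling the
matrix makes all these signs positive.

\begin{theorem}[Lower bound]\label{th:hard}
Given a program of length $s$ and value $\nu$, and an integer $\omega\ge2$, one can
compute in polynomial time a rational symmetric matrix $A_c$ of some order $n$ and a
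rational $r>0$ such that $\lambda_{\min}(A_c)\ge\omega n$ and, for
$\A=[A_c-E,A_c+E]$, the matrix $\A^S$ is positive definite and
\[
\sgn\bigl(\odet(\A^S)-r\bigr)=\sgn\nu .
\]
If $\nu=1$, then $\odet(\A^S)\le(1+2^{-2^s})\,r$.
\end{theorem}

\begin{proof}
Take the partial matrix, the completion $A_0$ and the number $r_1$ from
Theorem~\ref{th:compl}. Let $N$ be the order, and let $\Pi$ be the $0$-$1$ matrix of
the specified positions. In every positive definite completion, the unspecified entries
lie in the interior of $[-\tr A_0,\tr A_0]$. So Proposition~\ref{pr:approx} applies to
$A^*$ and provides $\Lambda$. By \eqref{eq:opt}, the matrix $K=(A^*)^{-1}$ vanishes at
the unspecified positions. Moreover, $|K_{ij}|\le\Lambda$.

Put $C=2\Lambda(\Pi+NI)$. By Gerschgorin's theorem, $0\prec C\preceq4N\Lambda I$. The
matrices $C+K$ and $C-K$ are positive at the specified positions and zero elsewhere.
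Let $n=2N$ and $\alpha=2(\omega+1)n^2\Lambda$. For symmetric $Y$ of order $N$ define
\[
\Psi(Y)=\frac\alpha2
\begin{pmatrix}C^{-1}+Y&C^{-1}-Y\\C^{-1}-Y&C^{-1}+Y\end{pmatrix},
\qquad
\widehat\Pi=\begin{pmatrix}\Pi&\Pi\\\Pi&\Pi\end{pmatrix}.
\]
The matrix $\widehat A=\Psi(A^*)$ is orthogonally similar to
$\alpha\operatorname{diag}(C^{-1},A^*)$. Therefore
\[
\lambda_{\min}(\widehat A)\ge\frac{\alpha}{4N\Lambda}=(\omega+1)n,\qquad
\widehat A^{-1}=\frac1{2\alpha}\begin{pmatrix}C+K&C-K\\C-K&C+K\end{pmatrix}.
\]

By Proposition~\ref{pr:approx} we can compute a rational completion $A'$ with
$|A'_{ij}-A^*_{ij}|\le1/\alpha$ for all $i,j$. Set
\[
A_c=\Psi(A')-\widehat\Pi,\qquad r=\alpha^nr_1/\det C .
\]
The entries of $\widehat A-A_c$ equal $1$ on the support of $\widehat\Pi$ and have
absolute value at most $1/2$ elsewhere. Hence $\widehat A\in\A^S$. A matrix of order
$n$ with entries in $[-1,1]$ has spectral norm at most $n$. Thus
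$\lambda_{\min}(A_c)\ge\omega n$, and every $A\in\A^S$ satisfies
$\lambda_{\min}(A)\ge(\omega-1)n>0$.

On the support of $\widehat\Pi$, the entries of $\widehat A$ are at the upper ends of
their intervals and the entries of $\widehat A^{-1}$ are positive. Elsewhere
$\widehat A^{-1}$ vanishes. So $\widehat A$ satisfies \eqref{eq:opt}, and
\[
\odet(\A^S)=\det\widehat A=\frac{\alpha^n\det A^*}{\det C}=r\cdot\frac{\det A^*}{r_1}.
\]
Both claims now follow from Theorem~\ref{th:compl}.
\end{proof}

For an interval matrix without the symmetry constraint, a false upper bound on the
determinant is always refuted by a vertex matrix. In the symmetric positive definite
case there may be no short refuting member at all.

\begin{example}\label{ex:gap}
Apply Theorem~\ref{th:hard} with $\omega=2$ to the program
$\nu_k=\nu_0\times\nu_0$, $k=1,\dots,s$. We get $\A^S$ and $r$, of total size
polynomial in $s$, such that
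\[
1<\frac{\odet(\A^S)}{r}\le1+2^{-2^s}.
\]
By continuity, there are rational $A\in\A^S$ with $\det A>r$. Take any of them. Let $D$
be the product of the denominators of its entries, and let $a$ be the numerator of
$r$. The positive number $\det A/r-1$ is an integer multiple of $1/(aD)$. Hence
$\log_2D\ge2^s-\log_2a$, and $A$ needs at least $2^s-s^{O(1)}$ bits.
\end{example}

\section{Exact comparison -- upper bound}

We now show that the lower bound is tight. The scheme is the usual one
\cite{ABKM,ESY}: Newton's method in exact arithmetic is combined with a separation
bound for algebraic numbers. The additional difficulty is that an approximation of
polynomial length need not reveal which entries of $A^*$ lie at endpoints. We therefore
keep the inequality constraints in the Newton steps, as in \cite{Jos}.

\subsection{The Newton step}

Each step is a quadratic program whose data may be exponentially long. We solve it by
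rounding the data and fixing one variable at a time. This idea is due to Tardos
\cite{Tar}; see \cite{GS} for quadratic programs.

\begin{lemma}\label{le:qp}
Let $\Gamma\ge1$ be a given integer, let $H\in\Q^{d\times d}$ be symmetric with
$\Gamma^{-1}I\preceq H\preceq\Gamma I$, and let $g\in\Q^d$. The minimizer of
$\frac12x^THx+g^Tx$ over $x\ge0$ can be found with a number of arithmetic operations
and comparisons that is polynomial in $d$ and $\log\Gamma$.
\end{lemma}

\begin{proof}
The minimizer is the unique solution of
\begin{equation}\label{eq:lcp}
x\ge0,\qquad w=Hx+g\ge0,\qquad x^Tw=0 .
\end{equation}
If $g=0$, then $x=0$. Otherwise we scale so that $\|g\|_\infty=1$. From
$x^THx=-g^Tx$ we get $\|x\|\le d\Gamma$. From $g=w-Hx$ we see that some entry of
$(x,w)$ is at least $\zeta=1/(2d\Gamma)$.

Let $\eta=\zeta/(30d\Gamma^3)$. By bisection we find a symmetric $H'$ and a vector
$g'$, with entries of $O(\log(2d\Gamma))$ bits, such that $\|H-H'\|_2\le\eta$ and
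$\|g-g'\|\le\eta$. The eigenvalues of $H'$ lie in $[1/(2\Gamma),2\Gamma]$. Convex
quadratic programs with rational data are solvable exactly in polynomial time
\cite{KTK}, so we can compute the solution $(x',w')$ of \eqref{eq:lcp} for $H'$ and
$g'$. We have
\[
(x-x')^T(w-w')\le0,\qquad w-w'=H'(x-x')+e,
\]
where $e=(H-H')x+g-g'$ has norm at most $2d\Gamma\eta$. This gives
$\|x-x'\|\le4d\Gamma^2\eta$ and $\|w-w'\|\le10d\Gamma^3\eta$. Both bounds are at most
$\zeta/3$. Therefore the largest entry of $(x',w')$ corresponds to a positive entry of
$(x,w)$.

If this entry is $w_i$, then $x_i=0$ and we delete the index $i$. If it is $x_i$, then
$w_i=0$ and we use this equation to eliminate $x_i$. The remaining entries solve a
system \eqref{eq:lcp} of dimension $d-1$. Its matrix is a principal submatrix or a
Schur complement of $H$, so it obeys the same eigenvalue bounds. After at most $d$
rounds we recover $x$ by back substitution.
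\end{proof}

\subsection{The algorithm}

\begin{theorem}[Upper bound]\label{th:easy}
Let $\A^S$, $A_0$ and $A^*$ be as in Proposition~\ref{pr:approx}, and let $r$ be
rational. Then $\sgn(\det A^*-r)$ is computable in polynomial time with an oracle for
PosSLP.
\end{theorem}

\begin{proof}
\emph{Separation.} Let $n$ be the order of $\A$. By \eqref{eq:opt}, the number
$t^*=\det A^*-r$ is the only $t$ for which there exist real $n\times n$ matrices
$A,K,L$ with
\begin{gather*}
A=LL^T,\qquad AK=I,\qquad \underline A\le A\le\overline A,\qquad t=\det A-r,\\
K_{ij}(\underline A_{ij}-A_{ij})\le0,\qquad
K_{ij}(\overline A_{ij}-A_{ij})\le0\qquad\text{for all }i,j.
\end{gather*}
We use quantifier elimination \cite[Theorem~14.16]{BPR} in the following form. Suppose
that an existential formula has one free and $k$ quantified variables, and that its
integer polynomials have degree at most $D\ge2$ and coefficients of at most $B$ bits.
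Then it is equivalent to a quantifier-free formula whose integer polynomials have
coefficients of at most $BD^{O(k)}$ bits.

Our formula defines a single point, so $t^*$ is a root of one of the nonzero
polynomials obtained. By Cauchy's root bound, either $t^*=0$ or
$|t^*|\ge2^{-2^p}$, where $p$ is a fixed polynomial in the input size.

\emph{Reduction to an orthant.} We may assume that some entry of $\A$ is nondegenerate.
Approximate $A^*$ within a quarter of the smallest positive width. For each
nondegenerate entry on or above the diagonal, choose an endpoint nearest to the
approximation. The entry of $A^*$ then differs from the other endpoint.

Measure these entries from the chosen endpoints towards the other ones. This gives an
affine parametrization $A(x)$, $x\in\R^d$, with $A^*=A(x^*)$ and
\[
\|x-x'\|\le\|A(x)-A(x')\|_F\le\sqrt2\,\|x-x'\| .
\]
Let $f(x)=-\log\det A(x)$. No upper bound on $x$ is active at $x^*$, so
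\eqref{eq:opt} gives
\begin{equation}\label{eq:vi}
\nabla f(x^*)^T(x-x^*)\ge0\quad\text{for all }x\ge0 .
\end{equation}

\emph{Newton's method.} On the ball $\|x-x^*\|\le1/(4\Lambda)$ the eigenvalues of
$A(x)$ lie in $[1/(2\Lambda),2\Lambda]$. The second and third derivatives of
$-\log\det$ at $A$ in a direction $Y$ are $\tr\bigl((A^{-1}Y)^2\bigr)$ and
$-2\tr\bigl((A^{-1}Y)^3\bigr)$. Put $\Gamma=64\Lambda^3$. On this ball,
$\nabla^2f$ is then $\Gamma$-Lipschitz and satisfies
$\Gamma^{-1}I\preceq\nabla^2f\preceq\Gamma I$.

By Proposition~\ref{pr:approx} we compute $x_0$ with
$\|x_0-x^*\|\le1/(2\Gamma^2)$. Let $x_{k+1}$ minimize, over $x\ge0$, the second order
Taylor polynomial of $f$ at $x_k$. The gradient and the Hessian
$H_k=\nabla^2f(x_k)$ are obtained from $A(x_k)^{-1}$ by rational operations. By
Lemma~\ref{le:qp}, a step takes polynomially many operations as long as $x_k$ lies in
the ball. The optimality of $x_{k+1}$ implies
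\[
\bigl(\nabla f(x_k)+H_k(x_{k+1}-x_k)\bigr)^T(x^*-x_{k+1})\ge0 .
\]
We add \eqref{eq:vi} with $x=x_{k+1}$ and write $e=x_{k+1}-x^*$. This gives
\[
\Gamma^{-1}\|e\|^2\le e^TH_ke
\le e^T\bigl(\nabla f(x^*)-\nabla f(x_k)-H_k(x^*-x_k)\bigr)
\le\Gamma\|e\|\,\|x_k-x^*\|^2 .
\]
By induction, all iterates lie in the ball and
$\Gamma^2\|x_k-x^*\|\le2^{-2^k}$. Consequently
\[
|\det A(x_k)-\det A^*|\le n(2\Lambda)^n\,2^{-2^k}.
\]

After polynomially many steps this error is less than $\frac13\,2^{-2^p}$. We compute
$2^{-2^p}$ by repeated squaring and compare $\det A(x_k)-r$ with
$\pm\frac12\,2^{-2^p}$. The two comparisons determine $\sgn t^*$.
Proposition~\ref{pr:unit} completes the proof.
\end{proof}

\begin{corollary}\label{co:equiv}
Fix one of the relations $<,\le,\ge,>$. Consider the problem of deciding this relation
between $\odet(\A^S)$ and $r$, where the data are rational and $\A^S$ is promised to be
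positive definite. It is PosSLP-hard under polynomial time many-one reductions, even
for $A_\Delta=E$ and $\lambda_{\min}(A_c)\ge2n$. It is solvable in polynomial time with
an oracle for PosSLP.
\end{corollary}

\begin{proof}
For an integer $\nu$, the conditions $-\nu<0$, $1-\nu\le0$ and $\nu-1\ge0$ are all
equivalent to $\nu>0$. Apply Theorem~\ref{th:hard} with $\omega=2$ to a program for the
appropriate left-hand side. The second claim is Theorem~\ref{th:easy} with $A_0=A_c$.
\end{proof}

\section{Conclusion}

We have shown that the polynomial time result of \cite{HHM} for symmetric positive
definite interval matrices extends from approximation to exact comparison if and only
if PosSLP belongs to P. Such an extension would give, in particular, a polynomial time
algorithm for the sum of square roots problem. This holds even for narrow matrices with
equal radii, whose positive definiteness is evident from the midpoint. The lower bound
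cannot be raised to NP-hardness unless PosSLP itself is NP-hard under Turing
reductions. Independently of these open questions, Example~\ref{ex:gap} rules out any
polynomial time method that must refute a false upper bound by writing down a rational
member of the interval matrix in binary.

Our construction does not control sparsity or diagonal dominance. It would be
interesting to know whether exact comparison is easier for banded matrices or for
H-matrices.

\begin{thebibliography}{99}
\small

\bibitem{ABKM}
E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen, and P.~B. Miltersen.
On the complexity of numerical analysis.
\emph{SIAM J. Comput.}, 38:1987--2006, 2009.

\bibitem{BEA}
O.~Banerjee, L.~El~Ghaoui, and A.~d'Aspremont.
Model selection through sparse maximum likelihood estimation for multivariate Gaussian
or binary data.
\emph{J. Mach. Learn. Res.}, 9:485--516, 2008.

\bibitem{BPR}
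S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, second edition, 2006.

\bibitem{BJ}
P.~B\"urgisser and G.~Jindal.
On the hardness of PosSLP.
In \emph{Proc. ACM-SIAM Symposium on Discrete Algorithms}, 2024.

\bibitem{CS}
M.~J. Colbrook and G.~Stepaniants.
Numerical linear algebra, explained: Twenty problem resolutions.
arXiv:2611.40370, 2026.

\bibitem{Dem}
A.~P. Dempster.
Covariance selection.
\emph{Biometrics}, 28:157--175, 1972.

\bibitem{ESY}
K.~Etessami, A.~Stewart, and M.~Yannakakis.
Polynomial time algorithms for multi-type branching processes and stochastic
context-free grammars.
In \emph{Proc. ACM Symposium on Theory of Computing}, 2012.

\bibitem{EY}
K.~Etessami and M.~Yannakakis.
Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear
equations.
\emph{J. ACM}, 56(1), 2009.

\bibitem{GS}
F.~Granot and J.~Skorin-Kapov.
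Towards a strongly polynomial algorithm for strictly convex quadratic programs: An
extension of Tardos' algorithm.
\emph{Math. Program.}, 46:225--236, 1990.

\bibitem{GJSW}
R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz.
Positive definite completions of partial Hermitian matrices.
\emph{Linear Algebra Appl.}, 58:109--124, 1984.

\bibitem{GLS}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{Hla}
M.~Hlad\'ik.
An overview of polynomially computable characteristics of special interval matrices.
In \emph{Beyond Traditional Probabilistic Data Processing Techniques}, pages 295--310.
Springer, 2020. arXiv:1711.08732.

\bibitem{HHM}
J.~Hor\'a\v{c}ek, M.~Hlad\'ik, and J.~Mat\v{e}jka.
Determinants of interval matrices.
arXiv:1809.03736, 2018.

\bibitem{Jos}
N.~H. Josephy.
Newton's method for generalized equations.
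Technical report, Mathematics Research Center, University of Wisconsin--Madison, 1979.

\bibitem{KTK}
M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan.
The polynomial solvability of convex quadratic programming.
\emph{USSR Comput. Math. Math. Phys.}, 20(5):223--228, 1980.

\bibitem{Lau}
M.~Laurent.
Polynomial instances of the positive semidefinite and Euclidean distance matrix
completion problems.
\emph{SIAM J. Matrix Anal. Appl.}, 22:874--894, 2000.

\bibitem{Rohn}
J.~Rohn.
Checking properties of interval matrices.
Technical Report 686, Institute of Computer Science, Academy of Sciences of the Czech
Republic, 1996.

\bibitem{TV}
S.~P. Tarasov and M.~N. Vyalyi.
Semidefinite programming and arithmetic circuit evaluation.
\emph{Discrete Appl. Math.}, 156:2070--2078, 2008.

\bibitem{Tar}
\'E.~Tardos.
A strongly polynomial algorithm to solve combinatorial linear programs.
\emph{Oper. Res.}, 34:250--256, 1986.

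\bibitem{VBW}
L.~Vandenberghe, S.~Boyd, and S.-P. Wu.
Determinant maximization with linear matrix inequality constraints.
\emph{SIAM J. Matrix Anal. Appl.}, 19:499--533, 1998.

\end{thebibliography}
\end{document}
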